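# Rademacher Bounds for Graph Neural Networks without Covers or Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the generalization bound of Garg, Jegelka and Jaakkola for message passing graph neural networks (GNNs). It has two steps: one recursion over the layers, and one average over random segments in parameter space. It needs no reduction to trees, covering numbers, entropy integral or contraction lemma. We recover the original inequality with its original constants whenever the argument $Q$ of its logarithm is at least $(2r)^{1/100}$, where $r$ is the embedding dimension. The original statement omits any such condition, and we show by example that one of this form is necessary. The same proof gives an unconditional bound whose logarithm does not involve the sample size.

## 1 Introduction

A message passing GNN applies the same two weight matrices at every node and in every layer. Its sample complexity should therefore not depend on the size of the input graphs. Garg et al. (2020) confirmed this with a bound on the Rademacher complexity. That bound, their Proposition 7, is our subject. Their results on representational limits are separate, and we do not revisit them.

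Their proof passes from graphs to computation trees, estimates the sensitivity of a tree in three lemmas, and covers the weight matrices. It then applies Dudley's entropy integral and Talagrand's contraction lemma. We show that most of these steps can be dropped.

The idea is to regard the Rademacher sum as a function on the convex set of parameters. At any fixed parameter, both this function and its gradient are sums of $m$ randomly signed terms, and so have size about $\sqrt m$. The fundamental theorem of calculus turns these pointwise estimates into an estimate for the maximum.

**Our contributions.** (1) We prove the bound from two short lemmas, using calculus and the inequalities of Hölder and Jensen. The proof treats graphs and computation trees together.

(2) The same calculation removes the sample size and the norm of the classifier from the logarithm.

(3) We determine, up to the value of an exponent, how large $Q$ must be for the original inequality to hold.

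Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the results and the two lemmas. Complete proofs are in the Supplementary material.

## 2 Related Work

**Generalization of GNNs.** Garg et al. (2020) built on covering arguments for feedforward and recurrent networks (Bartlett et al., 2017; Chen et al., 2019). Liao et al. (2021) proved a PAC-Bayesian bound for the same architecture. Their bound has a different form and does not estimate the Rademacher complexity. The recursion in our Lemma 1 is that of Garg et al., and running it on the graph itself follows Liao et al. Vasileiou et al. (2025) survey the area.

**Lipschitz parameterized classes.** There are two standard ways to exploit Lipschitz dependence on parameters. One uses a single net and a maximal inequality for finite classes. It is short, but it loses a logarithm of the sample size. The other avoids that loss by chaining through nets at many scales. Long and Sedghi (2020) take this route for convolutional networks, through an empirical process inequality of Giné and Guillou. Jebali et al. (2026) use chaining for simplicial recurrent models. Up to constants, the estimate in our Lemma 2 is known from chaining.

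**Suprema from derivatives.** Bounding the supremum of a random function through integrals of its increments is classical (Garsia et al., 1970). Our average over segments is the usual proof of Morrey's inequality (Gilbarg and Trudinger, 2001, Chapter 7). The closest use that we know is by Gonon et al. (2019), who combine a Sobolev inequality with the Kahane–Khintchine inequality to bound Monte Carlo errors uniformly. We stop the segments early and raise the moment accordingly, which moves the Lipschitz constant inside a logarithm. Shrinking a convex set towards an optimizer also appears in the analysis of universal portfolios by Blum and Kalai (1999).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and $\|\cdot\|_2$ for the spectral norm of a matrix. Logarithms are natural, and $[c]=\{1,\dots,c\}$.

An input $G$ has finitely many nodes. Each node $v$ has a feature $x_v\in\mathbb R^r$ with $\|x_v\|\le B_x$, and a set $N(v)$ of at most $d$ neighbors. Starting from $h_v^0=0$, the network computes, for $\ell\in[L]$,

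$$
R_v^\ell=\rho\Big(\sum_{u\in N(v)}g(h_u^{\ell-1})\Big),\qquad h_v^\ell=\phi\big(W_1x_v+W_2R_v^\ell\big).
$$

The maps $\phi,\rho,g:\mathbb R^r\to\mathbb R^r$ vanish at $0$ and have Lipschitz constants $C_\phi,C_\rho,C_g$. Also $\|\phi(x)\|_\infty\le b$ for all $x$. Parameters are *admissible* if $\|W_1\|_2\le B_1$, $\|W_2\|_2\le B_2$ and $\|\beta\|\le B_\beta$. The output is

$$
f(G)=\sum_v\pi_v\,\psi(\beta^\top h_v^L),\qquad \psi(z)=\frac1{1+e^{-z}},
$$

where $\pi$ is a probability vector supplied with the input. Uniform $\pi$ gives the graph classifier of Garg et al. Their tree classifier is the case where $G$ is a rooted tree, $N(v)$ is the set of children of $v$, and $\pi$ is concentrated at the root.

For a label $y\in\{0,1\}$, the margin is $p=(2y-1)(2f(G)-1)$. The loss at scale $\gamma>0$ is $\min\{1,\max\{0,1-p/\gamma\}\}$. Let $\mathcal J_\gamma$ be the class of these losses for admissible parameters. Fix a sample $(G_j,y_j)_{j\in[m]}$, and write $\mathrm{loss}_j$ for the loss on example $j$. With independent uniform signs $\sigma_j$, the empirical Rademacher complexity is

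$$
\hat{\mathcal R}(\mathcal J_\gamma)=\frac1m\,\mathbb E_\sigma\max_{W_1,W_2,\beta}\ \sum_{j=1}^m\sigma_j\,\mathrm{loss}_j .
$$

Subtracting a constant from any $\mathrm{loss}_j$ does not change it.

Let $\overline R$ be the supremum of $\|R_v^\ell\|$ over the nodes in the sample, the layers and the admissible parameters. Any larger number may be used instead. Put

$$
\mathcal C=C_\rho C_gC_\phi B_2,\qquad S=\sum_{\ell=0}^{L-1}(\mathcal Cd)^\ell,\qquad M=C_\phi S,\qquad Z=C_\phi(B_1B_x+B_2\overline R),
$$

$$
Q=24B_\beta\sqrt m\,\max\big\{Z,\ M\sqrt r\max\{B_xB_1,\overline RB_2\}\big\}.
$$

Apart from $S$, this is the notation of Garg et al. Since a maximum is at least an average,

$$
Q\ \ge\ 12\sqrt{rm}\,S B_\beta Z. \tag{1}
$$

## 4 Generalization bounds for GNNs

### 4.1 The main bound

**Proposition 1.** *Let $Q_*=\max\{Q,(2r)^{1/100}\}$. For every sample of graphs or computation trees,*

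$$
\hat{\mathcal R}(\mathcal J_\gamma)\ \le\ \frac4{\gamma m}+\frac{24\,rB_\beta Z}{\gamma\sqrt m}\sqrt{3\log Q_*}, \tag{2}
$$

*and also*

$$
\hat{\mathcal R}(\mathcal J_\gamma)\ \le\ \frac{5\,rB_\beta Z}{\gamma\sqrt m}\sqrt{\log(40\sqrt r\,S)}. \tag{3}
$$

*The supremum defining $\overline R$ is at most $C_\rho C_gd\min\{b\sqrt r,\ B_1B_xM\}$.*

**Comparison with the original statement.** Proposition 7 of Garg et al. is (2) with $Q$ in place of $Q_*$, for trees. We have $Q_*=Q$ whenever $B_\beta Z\ge1/(6\sqrt m)$, by (1). We also have $Q_*=Q$ whenever $Q\ge2$ and $r\le2^{99}$.

Some lower bound on $Q$ is needed, since the original expression is undefined for $Q<1$. In fact, under the stated assumptions the threshold must grow like a power of $r$.

**Proposition 2.** *There is an absolute constant $c>0$ such that the following holds for infinitely many $r$. For every $Q_0\in[1,r^c]$, there are a model and a sample of computation trees with $Q=Q_0$ for which (2) is false if $Q_*$ is replaced by $Q$.*

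Thus no proof can remove the threshold. The discrepancy arises in the entropy integral of the original proof, where a cover in the maximum norm on $\mathbb R^m$ is used as a Euclidean cover of the same radius. Proposition 2 plays no part in the proof of Proposition 1.

**Comparison with a single net.** Rounding the parameters to one net ignores cancellation among the $m$ rounding errors. That argument gives (2) with about $Q\sqrt m$ inside the logarithm. This is a weaker statement, because $Q$ stays bounded when $B_\beta$ is of order $m^{-1/2}$. Our proof retains the cancellation through the gradient.

**Population risk.** The loss takes values in $[0,1]$ and dominates $\mathbf 1[p\le0]$. For an i.i.d. sample, the standard Rademacher theorem (Mohri et al., 2012, Theorem 3.1) therefore gives, with probability at least $1-\delta$ and for all admissible parameters,

$$
\mathbb P(p\le0)\le\frac1m\sum_{j=1}^m\mathrm{loss}_j+2\hat{\mathcal R}(\mathcal J_\gamma)+3\sqrt{\frac{\log(2/\delta)}{2m}}.
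$$

Proposition 1 applies to graphs, so it can be substituted here directly.

### 4.2 Analysis

The first lemma contains all that we need about message passing. The size of the embeddings needs no separate recursion, because it is their distance from the embeddings of a network with $W_1=0$.

**Lemma 1.** *Let $h$ and $\tilde h$ be the embeddings for admissible weights $(W_1,W_2)$ and $(\tilde W_1,\tilde W_2)$. For every node $v$ in the sample and every $\ell\in[L]$,*

$$
\|h_v^\ell-\tilde h_v^\ell\|\le M\big(B_x\|W_1-\tilde W_1\|_2+\overline R\,\|W_2-\tilde W_2\|_2\big).
$$

*Consequently $\|R_v^\ell\|\le C_\rho C_gd\min\{b\sqrt r,\ B_1B_xM\}$.*

The second lemma replaces the covering numbers and the entropy integral. We apply it to the losses themselves, so no contraction step follows.

**Lemma 2.** *Let $K\subset\mathbb R^n$ be compact and convex, with nonempty interior and diameter at most $D$. Let $a_1,\dots,a_m:K\to[-1,1]$ be $\lambda$-Lipschitz. For every integer $k\ge1$,*

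$$
\mathbb E_\sigma\max_{\theta\in K}\sum_{j=1}^m\sigma_ja_j(\theta)\ \le\ \sqrt{2e\,knm}\,\big(1+2\lambda De^{-k}\big).
$$

For the GNN we will have $n\le3r^2$, $D=2\sqrt{3r}$ and $\lambda=2S$. Inequalities (2) and (3) are then two choices of $k$.

## References

- P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning* 35, 1999.
- M. Chen, X. Li and T. Zhao. On generalization bounds of a family of recurrent neural networks. Preprint, 2019.
- V. K. Garg, S. Jegelka and T. Jaakkola. Generalization and representational limits of graph neural networks. arXiv, February 2020.
- A. Garsia, E. Rodemich and H. Rumsey. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana Univ. Math. J.* 20, 1970.
- D. Gilbarg and N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
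- L. Gonon, P. Grohs, A. Jentzen, D. Kofler and D. Šiška. Uniform error estimates for artificial neural network approximations for heat equations. arXiv:1911.09647, 2019.
- M. S. Jebali, C. Battiloro and E. Isufi. STORM: Simplicial topological recurrent models. arXiv:2612.07701, 2026.
- R. Liao, R. Urtasun and R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. *ICLR*, 2021.
- P. Long and H. Sedghi. Generalization bounds for deep convolutional neural networks. *ICLR*, 2020.
- R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.
- E. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.
- M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2012.
- A. Vasileiou, S. Jegelka, R. Levie and C. Morris. Survey on generalization theory for graph neural networks. arXiv:2503.15650, 2025.
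- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Supplementary material

The first three proofs are the whole argument for the main bound.

### Proof of Lemma 1

Let $\eta=B_x\|W_1-\tilde W_1\|_2+\overline R\|W_2-\tilde W_2\|_2$ and $\Delta_\ell=\max_v\|h_v^\ell-\tilde h_v^\ell\|$. Writing $W_2R-\tilde W_2\tilde R=(W_2-\tilde W_2)R+\tilde W_2(R-\tilde R)$ in the update gives

$$
\Delta_\ell\le C_\phi\eta+\mathcal Cd\,\Delta_{\ell-1},\qquad\Delta_0=0.
$$

Hence $\Delta_\ell\le C_\phi S\eta=M\eta$.

For $(\tilde W_1,\tilde W_2)=(0,W_2)$ all $\tilde h_v^\ell$ vanish, so $\|h_v^\ell\|\le MB_xB_1$. Also $\|h_v^\ell\|\le b\sqrt r$. The last claim follows from $\|R_v^\ell\|\le C_\rho C_gd\max_u\|h_u^{\ell-1}\|$. ∎

### Proof of Lemma 2

We may assume that the $a_j$ are smooth. Indeed, compose them with the nearest-point projection onto $K$ and mollify. This preserves both bounds and changes the values by an arbitrarily small amount.

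Put $X=\sum_j\sigma_ja_j$, $q=2kn$ and $t=e^{-k}$. Let $\xi$ be uniform on $K$, and write $\|F\|_{L^q}=(\mathbb E_\xi\|F(\xi)\|^q)^{1/q}$.

Fix $\sigma$ and a maximizer $\theta$ of $X$, and let $\theta_s=(1-s)\theta+s\xi$. By the fundamental theorem of calculus,

$$
X(\theta)\le X(\theta_t)+D\int_0^t\|\nabla X(\theta_s)\|\,ds .
$$

For $0<s\le1$, the point $\theta_s$ is uniform on a subset of $K$ of relative volume $s^n$. Hölder's inequality thus gives $\mathbb E_\xi\|F(\theta_s)\|\le s^{-n/q}\|F\|_{L^q}$ for every continuous $F$. Here $t^{-n/q}=\sqrt e$ and $\int_0^ts^{-n/q}\,ds\le2t\sqrt e$. Averaging over $\xi$, we obtain

$$
\max_KX\le\sqrt e\,\big(\|X\|_{L^q}+2tD\,\|\nabla X\|_{L^q}\big). \tag{4}
$$

Next, vectors $v_1,\dots,v_m$ of norm at most $1$ satisfy Khintchine's inequality

$$
\mathbb E_\sigma\Big\|\sum_j\sigma_jv_j\Big\|^q=\sum_{j_1,\dots,j_q}\mathbb E[\sigma_{j_1}\cdots\sigma_{j_q}]\,\langle v_{j_1},v_{j_2}\rangle\cdots\langle v_{j_{q-1}},v_{j_q}\rangle\le(qm)^{q/2}.
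$$

To see the inequality, note that a term vanishes unless its indices can be matched in equal pairs. At most $(q-1)(q-3)\cdots1\cdot m^{q/2}$ terms remain, and each is at most $1$.

Apply this at each point of $K$, to the numbers $a_j$ and to the vectors $\nabla a_j$, whose norms are at most $\lambda$. Integrating over $K$ and using Jensen's inequality gives

$$
\mathbb E_\sigma\|X\|_{L^q}\le\sqrt{qm},\qquad\mathbb E_\sigma\|\nabla X\|_{L^q}\le\lambda\sqrt{qm}.
$$

Now take expectations in (4). ∎

### Proof of Proposition 1

The bound on $\overline R$ is in Lemma 1. We may assume $B_\beta Z>0$, since otherwise the losses are constant.

Write $(W_1,W_2,\beta)=(B_1\theta^{(1)},B_2\theta^{(2)},B_\beta\theta^{(3)})$. Then $\theta$ ranges over a product $K$ of two spectral unit balls and one Euclidean unit ball. This set has dimension $n=2r^2+r\le3r^2$. Its points have squared Euclidean norm at most $2r+1$, so we may take $D=2\sqrt{3r}$.

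The update rule gives $\|h_v^L\|\le Z$. The spectral norm is at most the Frobenius norm, so by Lemma 1 the map $\theta\mapsto h_v^L$ is Lipschitz with constant $M(B_xB_1+\overline RB_2)=SZ$. Each logit $\beta^\top h_v^L$ is therefore bounded by $B_\beta Z$ in absolute value, and is Lipschitz with constant $(1+S)B_\beta Z\le2SB_\beta Z$.

Since $\psi$ is $\frac14$-Lipschitz, changing every logit by at most $\varepsilon$ changes the loss by at most $\varepsilon/(2\gamma)$. The logits vanish at $\theta=0$. Hence

$$
a_j(\theta)=\frac{2\gamma}{B_\beta Z}\big(\mathrm{loss}_j(\theta)-\mathrm{loss}_j(0)\big)
$$

satisfies the hypotheses of Lemma 2 with $\lambda=2S$. Using $3e/2<5$ and $8\sqrt3<14$, we get for every integer $k\ge1$

$$
\hat{\mathcal R}(\mathcal J_\gamma)\le\frac{rB_\beta Z\sqrt{5k}}{\gamma\sqrt m}\Big(1+14\sqrt r\,Se^{-k}\Big). \tag{5}
$$

For (3), take $k=\lceil\log(14\sqrt rS)\rceil\le\log(40\sqrt rS)$, and note that $2\sqrt5<5$.

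For (2), take $k=\lceil2\log(rQ_*)\rceil$. Then $k\le2\log(2rQ_*)\le202\log Q_*$, so $\sqrt{5k}\le24\sqrt{3\log Q_*}$. This bounds the first summand of (5). By (1) and $\sqrt k\le e^{k/2}$, the second summand is at most

$$
\frac{14\sqrt5}{12}\cdot\frac{rQ\,e^{-k/2}}{\gamma m}\le\frac3{\gamma m}.\qquad∎
$$

*Remark.* If $\psi$ is any $1$-Lipschitz function, the right side of (5) is multiplied by $4$. Then (3) holds with $20$ in place of $5$. Inequality (2) holds with $Q_*=\max\{Q,(5r)^{1/9}\}$, on taking $k=\lceil2\log(3rQ_*)\rceil\le20\log Q_*$.

### Proof of Proposition 2

We store the signs in $W_1$, decode them with $\phi$, and amplify the result along a path. Decoding a matrix with a fixed Lipschitz function is in the spirit of Magen and Shamir (2023). We use two standard facts:

- An $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries has expected spectral norm at most $2$ (Vershynin, 2018, Theorem 7.3.1).
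- A $1$-Lipschitz function from a subset of $\mathbb R^r$ to $[0,1]$ extends to a $1$-Lipschitz function from $\mathbb R^r$ to $[0,1]$ (McShane, 1934).

Let $L$ be a large multiple of $4$. Put $N=32^L$, $r=4N$, $\varepsilon=2^{1-L}$ and $I=[N]\times[L/4]$. Index the examples by $j=(i,a,l)\in[N]\times I$, so that $m=N^2L/4$. Split each sign vector $\sigma$ into blocks $\sigma^1,\dots,\sigma^N\in\{\pm1\}^I$.

*The code.* Draw independent vectors $c_{i,\tau}\sim\mathcal N(0,\mathrm{Id}_N/N)$ for $i\in[N]$ and $\tau\in\{\pm1\}^I$. Let $H_\sigma$ have columns $c_{i,\sigma^i}$. By Markov's inequality, $\mathbb E_\sigma\|H_\sigma\|_2\le4$ with probability at least $1/2$.

For $\tau\ne\tau'$, the difference $\zeta=c_{i,\tau}-c_{i,\tau'}$ satisfies

$$
\mathbb P(\|\zeta\|\le2\varepsilon)\le e^N\,\mathbb E\,e^{-N\|\zeta\|^2/(4\varepsilon^2)}=e^N(1+\varepsilon^{-2})^{-N/2}\le(e\varepsilon)^N.
$$

The sum of these probabilities over $i,\tau,\tau'$ is at most $N(2e\,2^{-L/2})^N$, which tends to $0$. We can therefore fix a code for which all these differences have norm greater than $\varepsilon$, and $\mathbb P_\sigma(\|H_\sigma\|_2>16)\le1/4$.

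*The model.* Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^N$. Define vectors in $\mathbb R^r$ by

$$
x_j=(\mathbf e_i,\mathbf e_a,\mathbf e_l,0),\qquad z_{j,\tau}=(\mathbf e_i,\mathbf e_a,\mathbf e_l,c_{i,\tau}),\qquad w=r^{-1/2}(1,\dots,1).
$$

Set $F(z_{j,\tau})=\varepsilon\,\mathbf 1[\tau_{a,l}=-1]$, and $F(tw)=t$ for $t\in[0,1]$. The points $z_{j,\tau}$ are $\varepsilon$-separated. Their distance from the segment $[0,w]$ is at least $\sqrt3(1-r^{-1/2})\ge1$. Thus $F$ is $1$-Lipschitz, and we extend it to $\mathbb R^r$.

Take $\phi(z)=F(z)w$ and let $\rho$ and $g$ be the identity. All three Lipschitz constants are $1$. Set

$$
b=r^{-1/2},\qquad B_x=\sqrt3,\qquad B_1=17,\qquad B_2=d=2,\qquad\gamma=1.
$$

Example $j$ has label $1$. It is a path $v_1,\dots,v_L$ with feature $x_j$ at $v_1$ and zero features elsewhere, read out at $v_L$. Equivalently, it is the computation tree of $v_L$.

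Whether $\overline R$ denotes the supremum or its explicit upper bound, $\overline R\le2$. Therefore

$$
Z\le34,\qquad M=(4^L-1)/3,\qquad Q=408\sqrt3\,B_\beta M\sqrt{rm}.
$$

Choose $B_\beta$ so that $Q=Q_0$. For $c\le1/2$ this gives $B_\beta\le1$.

*The lower bound.* Suppose $\|H_\sigma\|_2\le16$. The parameters

$$
W_1(u_1,u_2,u_3,u_4)=(u_1,u_2,u_3,H_\sigma u_1),\qquad W_2=2\,\mathrm{Id},\qquad\beta=B_\beta w
$$

are admissible, and $W_1x_j=z_{j,\sigma^i}$. Induction on $\ell$ gives $h^\ell_{v_s}=0$ for $s>\ell$, and

$$
h^\ell_{v_\ell}=2^{\ell-1}\varepsilon\,\mathbf 1[\sigma_j=-1]\,w.
$$

Taking $\ell=L$, we find

$$
\sum_j\sigma_j(\mathrm{loss}_j-1)=\tanh(B_\beta/2)\cdot\#\{j:\sigma_j=-1\}.
$$

For the remaining $\sigma$, the choice $\beta=0$ makes the sum zero. Hence

$$
\hat{\mathcal R}(\mathcal J_\gamma)\ge\Big(\frac12-\frac14\Big)\tanh(B_\beta/2)\ge\frac{B_\beta}{16}.
$$

On the other hand, $r/\sqrt m=8/\sqrt L$, $\log r=O(L)$ and $1\le Q\le r^c$. With absolute implied constants,

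$$
\frac4m=O\Big(\frac{B_\beta M\sqrt r}{Q\sqrt m}\Big)=O(2^{-L/2})\,B_\beta,\qquad\frac{24rB_\beta Z}{\sqrt m}\sqrt{3\log Q}=O(\sqrt c)\,B_\beta .
$$

For a small absolute constant $c$ and all large $L$, the sum of these two terms is less than $B_\beta/16$. ∎
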